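# A Trichotomy for Qualitative Planning under RCC8 Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many qualitative changes are needed to turn one topological scenario into another while an RCC8 network remains satisfied at every instant. Regions are bounded, possibly disconnected regions of $\mathbb R^d$, $d\ge2$, and evolve continuously for the dual-Hausdorff distance. We classify all the fragments that are closed under converse and contain the basic relations and the universal relation.

Suppose that equality is not a cut vertex of any allowed relation, viewed as a subgraph of the neighbourhood graph. Then reachability can be checked pair by pair, and $4n-2$ changes suffice for $n$ regions. This bound is optimal up to an additive 2. In every other fragment, reachability is PSPACE-complete and $2^{\Omega(n)}$ changes may be required. When a bound on the number of changes is given in binary, the problem is polynomial, NP-complete or PSPACE-complete, and we determine which for each fragment.

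## 1 Introduction

A spatial planning task often has three parts: an initial situation, a goal, and conditions that must never be violated. In qualitative reasoning, the first two are *scenarios*, which give the relation of each pair of regions. The third is a *constraint network*, which gives the allowed relations.

Cohen-Solal [2] proposes this task as an application of his topological temporal sequences on a partition of time. His tractability theorem decides whether the goal can be reached with at most $m$ qualitative changes when the network is over the subclass $\mathcal H_8$ of RCC8. The procedure builds a sequence whose length grows with $m$, and it assumes that consistent sequences can be realized by evolving regions. When it fails for some $m$, it does not tell whether a larger $m$ would succeed. How large must $m$ be, and how does this depend on the relations of the network?

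We answer this question for bounded, possibly disconnected regions of $\mathbb R^d$, $d\geq 2$, with the dual-Hausdorff distance. We treat every set of relations that is closed under converse and contains the basic and universal relations. The answer depends on whether some allowed relation forces two regions to become equal in order to pass between two of its other cases. If none does, the goal is reachable as soon as each pair can reach its goal separately, and $4n-2$ changes suffice for $n$ regions. If one does, exponentially many changes may be needed and reachability is PSPACE-complete. In the first case, we also determine exactly when minimizing the number of changes is NP-hard.

This boundary differs from the one for satisfiability. Two of the three maximal tractable subclasses of RCC8, $\mathcal Q_8$ and $\mathcal C_8$, have a PSPACE-complete planning problem. In contrast, optimal planning is polynomial for a set of 184 relations that strictly contains $\mathcal H_8$ and has an NP-complete satisfiability problem.

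Section 2 gives the background and defines the problems. Section 3 shows that sequences of scenarios describe continuous motions exactly, so that no realizability assumption is needed. Section 4 treats the fragments with short plans. Section 5 treats the others and states the classification.

## 2 Background

### 2.1 Related Work

Most complexity results on qualitative change concern descriptions whose time points or intervals are listed in the input. This is the case for the combination of RCC8 with Allen's algebra [6], and for the sequences of Westphal et al. [14], which are NP-complete already over the point algebra. It is also the case for the formalism $\mathrm{TRCC}_8^{d}$ of [2], the closest work to ours, and for the recent tractable fragments for constant-size regions [3]. Both [2] and [3] assume that their formalisms are *complete*, i.e. that algebraically closed scenarios are satisfiable. Finding a universe for which $\mathrm{TRCC}_8^{d}$ is complete is left open in [2]. We provide one.

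Ragni and Wölfl [8] study which scenarios are accessible under constraints on the motion. They show that, for many calculi, the classical neighbourhood graph does not carry enough information. They relate continuous change to planning for cardinal directions in [9]. Our results identify the fragments of RCC8 for which the neighbourhood graph does suffice.

For Boolean constraints, Gopalan et al. [7] established a dichotomy between linear diameter and PSPACE-complete reachability. We reduce from their hardness theorem, and we borrow their idea of joining two solutions by descending to a common smaller one. Horn descriptions of RCC8 are due to Renz and Nebel [13]. Euclidean realizations of single scenarios are given in [12].

### 2.2 Region Connection Calculus RCC8

A *region* is a non-empty, bounded, regular closed subset of $\mathbb R^d$, with $d\ge2$ fixed. Two regions satisfy exactly one of eight *basic relations* [10]: $\mathrm{DC}$ (disconnected), $\mathrm{EC}$ (externally connected), $\mathrm{PO}$ (partial overlap), $\mathrm{EQ}$ (equal), $\mathrm{TPP}$ and $\mathrm{NTPP}$ (tangential and non-tangential proper part), and the converses $\overline{\mathrm{TPP}}$ and $\overline{\mathrm{NTPP}}$. A *relation* is any of the 256 unions of basic relations.

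A *network* $N$ on a set $E$ of $n$ variables assigns a relation $N^{xy}$ to each pair of distinct variables, with $N^{yx}$ the converse of $N^{xy}$. A *scenario* is a network of basic relations. We write $S\subseteq N$ if $S^{xy}\subseteq N^{xy}$ for all pairs. A *fragment* is a set of relations that is closed under converse and contains the basic relations and the universal relation.

The *neighbourhood graph* consists of the path
$$\Pi:\quad \mathrm{NTPP}-\mathrm{TPP}-\mathrm{PO}-\overline{\mathrm{TPP}}-\overline{\mathrm{NTPP}},$$
the path $\mathrm{PO}-\mathrm{EC}-\mathrm{DC}$, and the vertex $\mathrm{EQ}$, which is adjacent to the five vertices of $\Pi$. We identify a relation with the subgraph that it induces, and so we speak of its connected *components*.

**Definition 1.** A relation is *pinched* if $\mathrm{EQ}$ is a cut vertex of one of its components. It is *collapsing* if one of its components is $\mathrm{NTPP}\cup\mathrm{EQ}$ or $\overline{\mathrm{NTPP}}\cup\mathrm{EQ}$.

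Without $\mathrm{EQ}$, the neighbourhood graph is a tree. Thus $r$ is pinched exactly when $\mathrm{EQ}\subseteq r$ and $r\cap\Pi$ is neither empty nor a subpath of $\Pi$. There are $4\cdot16=64$ pinched relations. There are 8 collapsing relations, and none of them is pinched.

### 2.3 Continuously Evolving Regions

Let $A^*$ be the closure of the complement of $A$. The *dual-Hausdorff distance* [4] between $A$ and $B$ is the larger of the Hausdorff distances $d_H(A,B)$ and $d_H(A^*,B^*)$.

A *configuration* is a family of regions $(u_x)_{x\in E}$. A *motion* is a configuration that depends continuously, for this distance, on a time ranging over a compact interval. It is *within $N$* if it satisfies $N$ at every instant. It has *at most $m$ changes* if time can be partitioned into at most $m+1$ intervals, possibly reduced to instants, on each of which the scenario is constant.

**Definition 2.** Let $\Gamma$ be a fragment. An instance of $\mathrm{Reach}(\Gamma)$ is a network $N$ over $\Gamma$ with two satisfiable scenarios $S,S'\subseteq N$. The question is whether some motion within $N$ starts with scenario $S$ and ends with scenario $S'$. In $\mathrm{Plan}(\Gamma)$, an integer $m$ is also given in binary, and the motion must have at most $m$ changes.

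As in [2], the initial and final scenarios are prescribed, but the regions that realize them are not.

## 3 Motions and Sequences of Scenarios

### 3.1 Formalization

We describe a scenario by two binary relations on the *terms* $x$ and $x^*$, for $x\in E$, with $x^{**}=x$.

**Definition 3.** An *order pair* is a pair $(W,V)$ of binary relations on terms, also written $\le$ and $\ll$, such that:

- **(O1)** $\le$ is a preorder, $\ll$ is irreflexive and included in $\le$, and $p\le p'\ll q'\le q$ implies $p\ll q$;
- **(O2)** both relations are invariant under $(p,q)\mapsto(q^*,p^*)$;
- **(O3)** for $x,y\in E$, neither $x^*\le y$ nor $x\le x^*$ holds.

When we define an order pair, we omit the pairs given by reflexivity and (O2). For distinct $x,y$, the axioms leave exactly eight cases, namely the following ones and their converses.

| Relation | Condition |
|---|---|
| $\mathrm{DC}$ | $x\ll y^*$ |
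| $\mathrm{EC}$ | $x\le y^*$ and $x\not\ll y^*$ |
| $\mathrm{PO}$ | none of $x\le y$, $y\le x$, $x\le y^*$ |
| $\mathrm{TPP}$ | $x\le y$, $x\not\ll y$ and $y\not\le x$ |
| $\mathrm{NTPP}$ | $x\ll y$ |
| $\mathrm{EQ}$ | $x\le y$ and $y\le x$ |

We identify an order pair with the resulting scenario. The scenario of a configuration is an order pair: set $u_{x^*}=u_x^*$, and read $p\le q$ as $u_p\subseteq u_q$ and $p\ll q$ as $u_p\cap u_{q^*}=\varnothing$.

For $S=(W,V)$ and $S'=(W',V')$, we write $S\preceq S'$ if $W\subseteq W'$ and $V'\subseteq V$. On each pair of variables, this is the dominance order [5,2]. It is generated by
$$\mathrm{DC}\prec\mathrm{EC},\qquad \mathrm{PO}\prec\mathrm{EC},\qquad \mathrm{PO}\prec\mathrm{TPP},\qquad \mathrm{NTPP}\prec\mathrm{TPP}\prec\mathrm{EQ}$$
and the converses. Its comparability graph is the neighbourhood graph.

**Definition 4.** A *plan of length $m$ within $N$* is a sequence $S_0,\dots,S_m\subseteq N$ of order pairs in which consecutive elements are comparable for $\preceq$.

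Along a plan, the relation of $x$ and $y$ stays in one component of $N^{xy}$. The definition of $\preceq$ also gives:

$$\text{if } p\ll q \text{ in } S_i,\ \text{ then } p\le q \text{ in } S_{i-1}\text{ and in } S_{i+1}.\tag{1}$$

For $p\le q$, the *height* $h(p,q)$ is the largest number of steps of a chain $p\ll\dots\ll q$, or $0$ if $p\not\ll q$. A chain involves each variable at most once, so $h\le n-1$. By (O2), $h(p,q)=h(q^*,p^*)$. By (O1),

$$p\le q\le s\ \Longrightarrow\ h(p,s)\ge h(p,q)+h(q,s).\tag{2}$$

### 3.2 Realization of Plans

We realize plans by moving finite unions of balls. We first give a criterion for continuity.

**Lemma 1.** *Let $A(t)$ be a finite union of closed balls whose centres and positive radii are continuous in $t$. Suppose that, at each time, the balls containing any given point have collinear centres. Then $A$ is continuous for the dual-Hausdorff distance.*

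*Proof.* Let $F(t,\xi)=\min_i(|\xi-c_i(t)|-\rho_i(t))$, where $c_i$ and $\rho_i$ are the centres and radii. Then $A(t)=\{F\le0\}$ is the closure of $\{F<0\}$. Suppose $F(t,\xi)=0$, and take a line through the centres of the balls containing $\xi$. As $d\ge2$, we can move $\xi$ slightly and orthogonally away from this line, which makes $F$ positive. Hence $A(t)^*$, the closure of $\{F>0\}$, equals $\{F\ge0\}$.

For both sets, the description by a weak inequality gives upper semicontinuity, and the description as a closure gives lower semicontinuity. Locally in time, they vary only inside a bounded set. They are therefore Hausdorff continuous. ∎

Let $S$ be an order pair. An *onion for $S$* consists of:

- a centre in $\mathbb R^d$;
- a *support* $c\subseteq E$, upward closed in $E$ for $\le$ and containing no $v,w$ with $v\le w^*$;
- radii $\rho:c\to[1,2]$, with $\rho(v)\le\rho(w)$ if $v\le w$, and $\rho(v)<\rho(w)$ if $v\ll w$.

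The onion gives each $v\in c$ the closed ball of radius $\rho(v)$ around its centre. For a finite family of onions, let $u_v$ be the union of the balls of $v$. All the inclusions and interior inclusions required by $S$ then hold. The family therefore has scenario $S$ as soon as the following conditions are met.

- **(R1)** If $v\le w^*$, any ball of $v$ and any ball of $w$ have disjoint interiors. If $v\ll w^*$, they are disjoint.
- **(R2)** Each $u_x$ has a point that is outside $u_y$ whenever $x\not\le y$, and outside the interior of $u_y$ whenever $x\not\ll y$.
- **(R3)** The interiors of $u_x$ and $u_y$ meet if $x\not\le y^*$. The regions meet if $x\not\ll y^*$.

The *standard onion* $O_x$ has support ${\uparrow}x=\{v\in E\mid x\le v\}$ and radii $\pi_x(v)=1+h(x,v)/n$. It is an onion by (O1)–(O3) and (2). Note that $\pi_x(v)=1$ exactly when $x\not\ll v$.

On the first coordinate axis, fix *sites* at mutual distances at least 100, one for each variable and one for each pair of distinct variables. We measure offsets from a site along the axis. The configuration $C(S)$ has $O_x$ centred at the site of $x$. At the site of $\{x,y\}$, with $x$ before $y$ in a fixed ordering, it has $O_x$ at offset $-e$ and $O_y$ at offset $e$, where
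$$e=3\ \text{ if } S^{xy}=\mathrm{DC},\qquad e=1\ \text{ if } S^{xy}=\mathrm{EC},\qquad e=0\ \text{ otherwise.}$$

**Lemma 2.** *The configuration $C(S)$ has scenario $S$. Thus the order pairs are exactly the satisfiable scenarios.*

*Proof.* For (R2), take the point at offset $1$ at the site of $x$. For (R3), use the unit balls of $x$ and $y$ at the site of $\{x,y\}$.

For (R1), it suffices to consider $v\in{\uparrow}x$ and $w\in{\uparrow}y$ at the site of $\{x,y\}$, with $v\le w^*$. Then $x\le v\le w^*\le y^*$, so $e\ne0$. If $e=3$, the balls are disjoint. If $e=1$, then $x\not\ll y^*$, so none of these three inequalities is a $\ll$. The two balls then have radius 1 and are tangent, which is allowed since $v\not\ll w^*$. ∎

**Lemma 3.** *If $S\preceq S'$, there is a motion on $[0,2]$ from $C(S')$ to $C(S)$ whose scenario is $S$ at every time $t>0$.*

*Proof.* Primes refer to $S'$. At the site of a variable, we put $e=e'=0$. Since $S\preceq S'$, we can have $e\ne e'$ only if $e'=1$. Let
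$$g(v)=1+|\{w\in E\mid w\ll v\}|/n.$$
This function takes values in $[1,2]$, is non-decreasing for $\le$, and is increasing for $\ll$.

*First phase, $0\le t\le1$.* Each onion $O'_x$ of $C(S')$ is at an offset $\varepsilon e'$, where $\varepsilon=+1$ for the second onion of a pair and $\varepsilon=-1$ otherwise. We replace it by two onions:

| | Support | Offset | Radii |
|---|---|---|---|
| new | ${\uparrow}x$ | $\varepsilon((1-t)e'+te)$ | $(1-t)\pi'_x+t\pi_x$ |
| old | ${\uparrow}'x$ | $\varepsilon(e'+10t)$ | $(1-t)\pi'_x+tg$ |

Since ${\uparrow}x\subseteq{\uparrow}'x$, we obtain $C(S')$ at $t=0$. For $t>0$, both are onions for $S$, because $W\subseteq W'$. We check the three conditions for $t>0$.

(R1) Let $v\le w^*$. A ball of $v$ and a ball of $w$ at the same site come from two different onions $O'_x$ and $O'_y$. At $t=0$, their interiors are disjoint by Lemma 2. The sum of their radii grows at rate at most 2. If one of the two onions is old, the distance between the centres grows at rate at least 9, and the balls are disjoint. If both are new, then $e\neq0$, and three cases remain.

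- If $(e',e)=(3,3)$, the centres are at distance 6.
- If $(e',e)=(1,3)$, their distance grows at rate 4.
- If $(e',e)=(1,1)$, the proof of Lemma 2, applied to $S$ and $S'$, shows that both radii remain 1 and that $v\not\ll w^*$.

(R2) At the site of $x$, the point at offset $1$ belongs to the new ball of $x$. Suppose $x\not\ll y$, so that $x\not\ll' y$. The old ball of $y$, if there is one, has radius at most $1+t$, and its centre is at distance $1+10t$ from the point. The new ball of $y$ exists only if $x\le y$, and then has radius 1.

(R3) At the site of $\{x,y\}$, the two new onions contain unit balls of $x$ and of $y$ respectively. Their centres are at distance $2((1-t)e'+te)$. This is less than 2 if $e=0$, and equal to 2 if $e=1$.

*Second phase, $1\le t\le2$.* The new onions now form $C(S)$. The centre of each old onion is at distance at least 7 from every other centre. An old onion with support $c$ is the superposition of its restrictions to the sets ${\uparrow}z$, for $z\in c$. We move these restrictions one at a time, in three steps.

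1. Move it in the second coordinate direction to distance 5 from the axis.
2. Move it parallel to the axis until it faces the site of $z$, while changing its radii linearly to $\pi_z$.
3. Move it straight to that site, where it coincides with $O_z$.

The moving onion meets only the rest of its old onion, in step 1, and $O_z$, in step 3. In each case, the variables involved lie in a single support, so (R1) is preserved. The witnesses of (R3) do not move. In step 3, the moving onion has the same support and radii as $O_z$, so the witness of (R2) is preserved. We end at $C(S)$.

In both phases, the balls containing a given point are either all centred on the axis or have at most two distinct centres. Lemma 1 gives continuity. ∎

**Proposition 1.** *There is a motion within $N$ from $S$ to $S'$ if and only if there is a plan within $N$ from $S$ to $S'$. The least number of changes of such a motion is the least length of such a plan.*

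*Proof.* Given a plan, we concatenate the motions of Lemma 3 or their reversals. Each step contributes at most one change.

For the converse, let $u$ be a configuration. If $p\not\le q$, some point of $u_p$ is at positive distance from $u_q$. If $p\ll q$, the closed sets $u_p$ and $u_{q^*}$ are disjoint and one of them is compact by (O3), so they are at positive distance. Both properties persist near $u$. Hence the scenario of every configuration close to $u$ is $\preceq$ that of $u$ (compare [4]).

Along a motion within $N$, the class of the current scenario under "joined by a plan within $N$" is therefore locally constant, and so constant. If the motion has at most $m$ changes, the common endpoint of two consecutive intervals belongs to one of them. Their scenarios are thus comparable, which gives a plan of length at most $m$. ∎

**Corollary 1.** *The formalism $\mathrm{TRCC}_8^d$ of [2] is complete for the bounded regions of a Euclidean space of dimension at least 2, with the dual-Hausdorff distance.*

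*Proof.* An algebraically closed scenario of this formalism is a sequence $S_1\succeq S_2\preceq S_3\succeq\cdots$ of algebraically closed RCC8 scenarios. Odd indices stand for instants and even indices for open intervals. Each $S_i$ is an order pair, since the composition table enforces the implications in (O1). We apply Lemma 3 to the two halves of each interval, reversing time on the second half. On the second half of the last interval, the regions stay fixed. ∎

## 4 Study of the Fragments without Pinched Relations

By Proposition 1, we can work with plans from now on.

### 4.1 Length of Plans

**Lemma 4.** *Let $r$ be connected and not pinched.*

1. *If $r$ contains two basic relations that have none of the properties $x\le y$, $y\le x$, $x\le y^*$ in common, then $\mathrm{PO}\subseteq r$.*
2. *If $\mathrm{NTPP}\subseteq r\not\subseteq\mathrm{NTPP}\cup\mathrm{EQ}$, then $\mathrm{TPP}\subseteq r$, and likewise for the converses.*
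3. *If $\mathrm{DC}\cup\mathrm{PO}\subseteq r$, then $\mathrm{EC}\subseteq r$.*

*Proof.* For item 1, suppose that neither basic relation is $\mathrm{PO}$. If one lies in $\mathrm{DC}\cup\mathrm{EC}$, the other does not, and every path between them contains $\mathrm{PO}$. Otherwise they lie on opposite sides of $\mathrm{PO}$ in $\Pi$. Some path of $r$ between them avoids $\mathrm{EQ}$, and this path contains $\mathrm{PO}$.

For item 2, if $\mathrm{TPP}\not\subseteq r$, then $\mathrm{EQ}$ is the only neighbour of $\mathrm{NTPP}$ in $r$, and it is a cut vertex. Item 3 follows from connectedness. ∎

**Proposition 2.** *Suppose that all the relations of $N$ are connected and not pinched. Then any two order pairs $S,S'\subseteq N$ are joined by a plan within $N$ of length at most $4n-2$.*

*Proof.* Write $S=(W,V)$ and $S'=(W',V')$. Define $M=(W_M,V_M)$ by
$$W_M=W\cap W',\qquad V_M=(V\cup V')\cap W_M.$$
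The axioms for $S$ and $S'$ imply those for $M$. We check that $M\subseteq N$. If $M^{xy}=\mathrm{PO}$, this follows from Lemma 4(1). Otherwise, $S^{xy}$ and $S'^{xy}$ both lie in the chain $\mathrm{DC}\prec\mathrm{EC}$, or both in $\mathrm{NTPP}\prec\mathrm{TPP}\prec\mathrm{EQ}$, or both in its converse. Then $M^{xy}$ is the smaller of the two.

By symmetry, it suffices to join $S$ to $M$ in $2n-1$ steps. Let
$$A_0=(W_M\cup V,\ V_M\cup V).$$
Composing a pair of $V$ with a pair of $W$, on either side, gives a pair of $V$. Since $W_M\cup V\subseteq W$, it follows that $A_0$ is an order pair and that $A_0\preceq S$.

Let $h$ be the height function of $A_0$, and let $I_k=\{\alpha\in V\mid h(\alpha)>k\}$. Then $I_0=V$ and $I_{n-1}=\varnothing$. We set
$$A_k=(W_M\cup I_k,\ V_M\cup I_k),\qquad B_k=(W_M\cup I_k,\ V_M\cup I_{k+1}).$$
By (2), composing a pair of $I_k$ on either side

- with a pair of $W_M\cup V$ gives a pair of $I_k$;
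- with a pair of $V_M\cup V$ gives a pair of $I_{k+1}$.

Together with (O1) for $M$, this proves (O1) for $A_k$ and $B_k$. Axioms (O2) and (O3) are inherited. We obtain the sequence
$$S\succeq A_0\preceq B_0\succeq A_1\preceq\cdots\preceq B_{n-2}\succeq A_{n-1}=M,$$
which has length $2n-1$.

It remains to check each constraint $N^{xy}$. Up to (O2), $V$ contains at most one pair $\alpha$ involving both $x$ and $y$. If there is none, or if $\alpha\in W_M$ (and so $\alpha\in V_M$), then every $A_k$ and $B_k$ agrees with $M$ on $x,y$.

Otherwise, $S^{xy}$ is $\mathrm{DC}$, $\mathrm{NTPP}$ or $\overline{\mathrm{NTPP}}$, and $M^{xy}=\mathrm{PO}$. The only other relation that $x,y$ take along the sequence is respectively $\mathrm{EC}$, $\mathrm{TPP}$ or $\overline{\mathrm{TPP}}$. It is allowed by items 2 and 3 of Lemma 4. ∎

This bound is almost attained in every fragment.

**Proposition 3.** *For each $n\ge2$, some positive instance of $\mathrm{Reach}$ with $n$ variables, using only basic and universal relations, requires at least $4n-4$ changes.*

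*Proof.* Let $k=n-1$. The network imposes $x_1\ll\dots\ll x_k$ and leaves $y$ unconstrained. We start with $x_k\ll y$ and end with $x_k\ll y^*$. A plan exists by Proposition 2.

In any plan, let $s_i$ be the first index at which $x_i\not\le y$. By (1), $s_k\ge2$. Let $i\geq 2$. At every index before $s_i$, we have $x_{i-1}\ll y$. The step into $s_i$ removes a pair from $W$, so it removes none from $V$. Hence $x_{i-1}\ll y$ also holds at $s_i$, and (1) gives $s_{i-1}\ge s_i+2$.

Thus $x_1\le y$ holds in the first $2k$ scenarios. In the same way, $x_1\le y^*$ holds in the last $2k$. By (O1)–(O3), a scenario of the first kind is not comparable to one of the second kind. The plan therefore has at least $4k+1$ scenarios. ∎

### 4.2 Tractability Results

**Proposition 4.** *Let $\Gamma$ be a fragment without pinched relations.*

1. *An instance of $\mathrm{Reach}(\Gamma)$ is positive if and only if, for each pair, $S^{xy}$ and $S'^{xy}$ lie in the same component of $N^{xy}$. In that case, $4n-2$ changes suffice.*
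2. *$\mathrm{Plan}(\Gamma)$ is in NP. It is polynomial if $\Gamma$ has no collapsing relation.*

*Proof.* The condition of item 1 is necessary. When it holds, we replace each $N^{xy}$ by the component in question, which is not pinched, and we apply Proposition 2. For item 2, we make the same replacement and may assume $m\le4n-2$. A plan is then a certificate of polynomial size.

Suppose now that no relation is collapsing. By transitivity, a shortest plan alternates between $\preceq$ and $\succeq$. Since scenarios may be repeated, it suffices to test the two alternating patterns of length $m$.

For a fixed pattern, take one Boolean unknown for each statement $p\le q$ or $p\ll q$ in each $S_i$. The axioms (O1)–(O3), the comparisons and the two endpoints are expressed by Horn clauses.

The constraint $S_i^{xy}\subseteq N^{xy}$ involves six unknowns. It is expressible by Horn clauses if it is closed under coordinatewise conjunction. The conjunction of two basic relations is one of the two, with the following exceptions.

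- It is $\mathrm{PO}$ in the situation of Lemma 4(1), and is then allowed.
- It is $\mathrm{TPP}$ for $\mathrm{NTPP}$ and $\mathrm{EQ}$. This is allowed by Lemma 4(2), since $N^{xy}\ne\mathrm{NTPP}\cup\mathrm{EQ}$. The converse case is the same.

We thus have to solve two Horn formulas of polynomial size. ∎

A collapsing relation lets two nested regions merge for an instant and cross a boundary together. Choosing when to use this shortcut is hard.

**Proposition 5.** *If a fragment $\Gamma$ contains a collapsing relation, then $\mathrm{Plan}(\Gamma)$ is NP-hard, even for $m=6$.*

*Proof.* It is NP-complete to decide whether the vertices of a loopless digraph $D$ can be partitioned into two sets that induce acyclic subgraphs [1]. We call such sets acyclic.

Let $r\in\Gamma$ have the component $\mathrm{NTPP}\cup\mathrm{EQ}$. We take two variables $a_v,b_v$ for each vertex $v$, and one more variable $z$. The network imposes $a_v\mathrel r b_v$ for each vertex and $a_u\ \mathrm{TPP}\ b_v$ for each arc $(u,v)$. Its other relations are universal.

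For an acyclic set $U$, we define $X_U$ on the variables other than $z$. Its preorder is generated by
$$a_v\le b_v\ \text{ for all } v,\qquad a_u\le b_v\ \text{ for all arcs }(u,v),\qquad b_v\le a_v\ \text{ for } v\in U.$$
Its only $\ll$ pairs are $a_v\ll b_v$ for $v\notin U$. For such a $v$, no other variable is below $a_v$ or above $b_v$, so $X_U$ is an order pair. For an arc $(u,v)$, the inequality $b_v\le a_u$ would give a cycle in $U$. Hence $X_U$ satisfies the network. Moreover, $X_\varnothing\preceq X_U$.

Both $S$ and $S'$ extend $X_\varnothing$. In $S$, every other variable is $\mathrm{NTPP}$ to $z$. In $S'$, every other variable is $\mathrm{DC}$ from $z$.

Suppose that $U_1,U_2$ is a partition into acyclic sets. Consider the following sequence, in which the last three rows give the relations to $z$.

| | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| without $z$ | $X_\varnothing$ | $X_{U_1}$ | $X_\varnothing$ | $Y$ | $X_\varnothing$ | $X_{U_2}$ | $X_\varnothing$ |
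| $b_v$ | NTPP | TPP | PO | PO | PO | EC | DC |
| $a_v$, $v\in U_1$ | NTPP | TPP | PO | EC | DC | DC | DC |
| $a_v$, $v\in U_2$ | NTPP | NTPP | NTPP | TPP | PO | EC | DC |

Here $Y$ is obtained from $X_\varnothing$ by putting $a_u\ \mathrm{EC}\ a_v$ for $u\in U_2$ and $v\in U_1$, as required by $a_u\le z\le a_v^*$.

Each column is an order pair. In columns 1 and 5, the variables that are $\ll z$ or $\ll z^*$ are exactly the $a_v$ with $a_v\ll b_v$, and nothing else is below them. In columns 2 to 4, only minimal variables are below $z$ or $z^*$. The columns alternate for $\preceq$, so they form a plan of length 6.

Conversely, let $S_0,\dots,S_6$ be a plan, with repetitions if needed. Let $P_1$ be the larger of $S_1,S_2$ for $\preceq$, and let $P_2$ be the larger of $S_4,S_5$. Let $U_j$ be the set of vertices $v$ such that $a_v\ \mathrm{EQ}\ b_v$ in $P_j$. A cycle in $U_j$ would violate a $\mathrm{TPP}$ constraint, so both sets are acyclic.

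Let $v\notin U_1$. Then $a_v\ll b_v$ in $P_1$. By (1), $b_v\le z$ holds in $S_1$, and hence in $P_1$. So $a_v\ll z$ holds in $P_1$, and hence in $S_2$. By (1) again, $a_v\le z$ in $S_3$. In the same way, $v\notin U_2$ implies $a_v\le z^*$ in $S_3$. These two conclusions are incompatible, so $U_1\cup U_2$ contains every vertex. ∎

## 5 Study of the Fragments with a Pinched Relation

With a pinched relation, two pairs of regions can block each other.

**Example 1.** Let $r=\mathrm{PO}\cup\mathrm{NTPP}\cup\mathrm{EQ}$. Impose $a\mathrel rb$, $a'\mathrel rb'$, $a\ \mathrm{NTPP}\ b'$ and $a'\ \mathrm{NTPP}\ b$. Start with $a\ \mathrm{PO}\ b$ and $a'\ \mathrm{PO}\ b'$. Either pair can leave $\mathrm{PO}$ only for $\mathrm{EQ}$. This would force the other pair to jump from $\mathrm{PO}$ to $\mathrm{NTPP}$, so neither relation can ever change.

We use this mechanism to prevent a literal and its negation from being asserted together.

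### 5.1 Encoding of Boolean Formulas

Let $r$ be pinched. After possibly replacing $r$ by its converse, $r$ does not contain both $\mathrm{TPP}$ and $\mathrm{PO}$, and it contains $\lambda\cup\mathrm{EQ}\cup\mu$, where $(\lambda,\mu)$ is one of
$$(\mathrm{NTPP},\mathrm{PO}),\quad(\mathrm{NTPP},\overline{\mathrm{TPP}}),\quad(\mathrm{NTPP},\overline{\mathrm{NTPP}}),\quad(\mathrm{TPP},\overline{\mathrm{TPP}}).$$
Indeed, the first case applies if $\mathrm{PO}\subseteq r$, and otherwise $r$ meets both sides of $\Pi$.

Every edge of the neighbourhood graph that leaves $\mathrm{TPP}\cup\mathrm{NTPP}\cup\mathrm{EQ}$ starts at $\mathrm{EQ}$, except $\mathrm{TPP}-\mathrm{PO}$. Hence a pair $a,b$ constrained by $r$ has the following property.

**(K)** If $a\le b$ holds in one scenario of a plan and fails in the next, then $a\ \mathrm{EQ}\ b$ holds in the first.

Consider a CNF formula with linearly ordered variables, in which each clause has at least two literals, on distinct variables, listed in increasing order. Form a directed multigraph by drawing, for each clause, an arc from each of its variables to the next one. We call the formula *separated* if, for each clause, its own arcs form the only directed path from its first variable to its last.

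Let $\Phi$ be separated. The network $N_\Phi$ has two variables $a_l,b_l$ for each literal $l$, positive or negative, and the following constraints:

- $a_l\mathrel r b_l$ and $a_l\mathrel\lambda b_{\neg l}$, for each literal $l$;
- $b_{l_j}\mathrel\lambda a_{l_{j+1}}$ for $j<k$, and $a_{l_1}\ \mathrm{PO}\ b_{l_k}$, for each clause $l_1\vee\dots\vee l_k$.

Its other relations are universal. A *state* is a function $\sigma$ from literals to $\{\lambda,\mathrm{EQ},\mu\}$ such that each Boolean variable has a literal with value $\lambda$, and each clause has a literal with value $\mu$.

**Lemma 5.** *For each state $\sigma$, one can compute in polynomial time an order pair $S_\sigma\subseteq N_\Phi$ in which the relation from $a_l$ to $b_l$ is $\sigma(l)$ for every $l$.*

*Proof.* Draw an arc $p\to q$ for each constraint $p\mathrel\lambda q$. Add $a_l\to b_l$ when $\sigma(l)\in\{\lambda,\mathrm{EQ}\}$, and add $b_l\to a_l$ when $\sigma(l)\notin\{\lambda,\mathrm{PO}\}$. Let $\le$ be reachability in this digraph.

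The four vertices of a Boolean variable form a *block*. Arcs between blocks follow the order of the variables, so a path never returns to a block that it has left. Name the literals of a block so that $\sigma(\neg l)=\lambda$. Inside the block, $a_{\neg l}$ is a source and $b_{\neg l}$ is a sink. Hence no path between $a_l$ and $b_l$ passes through a third vertex. The only cycles are those on $\{a_l,b_l\}$ with $\sigma(l)=\mathrm{EQ}$.

If $\lambda=\mathrm{TPP}$, let $\ll$ be empty. If $\lambda=\mathrm{NTPP}$, put $p\ll q$ whenever $p\le q$ and $q\not\le p$, except for the pairs $(b_l,a_l)$ with $\sigma(l)=\overline{\mathrm{TPP}}$. No vertex lies between the two ends of an excepted pair, so (O1) holds. We obtain an order pair that has the relations $\sigma(l)$ and satisfies the $\lambda$ constraints.

Now consider a clause. There is no path from $b_{l_k}$ to $a_{l_1}$. Since $\Phi$ is separated, a path from $a_{l_1}$ to $b_{l_k}$ must change blocks exactly along the arcs $b_{l_j}\to a_{l_{j+1}}$. It therefore contains a path from $a_{l_j}$ to $b_{l_j}$ for every $j$. This is impossible for a literal with value $\mu$. Thus $a_{l_1}\ \mathrm{PO}\ b_{l_k}$. ∎

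For a solution $s$ of $\Phi$, let $S_s$ be the order pair of the state that gives $\mu$ to true literals and $\lambda$ to false ones. A *flip sequence* is a sequence of solutions in which consecutive ones differ in one variable.

**Lemma 6.** *Two solutions $s,s'$ of $\Phi$ are joined by a flip sequence if and only if $S_s$ and $S_{s'}$ are joined by a plan within $N_\Phi$. A plan of length $m$ gives a flip sequence that flips each variable at most $m$ times.*

*Proof.* Suppose that $s$ and $s'$ differ in one variable, whose literal $l$ is true in $s$. Let $(\sigma(l),\sigma(\neg l))$ run through
$$(\mu,\lambda),\quad(\mathrm{EQ},\lambda),\quad(\lambda,\lambda),\quad(\lambda,\mathrm{EQ}),\quad(\lambda,\mu),$$
with the other values fixed. These five functions are states, because each clause has a literal that is true in both $s$ and $s'$.

For two consecutive states $\sigma,\sigma'$, replace the constraint $r$ on each pair $a_{l'},b_{l'}$ by $\sigma(l')\cup\sigma'(l')$. Each relation of the resulting network is basic, universal, or a single edge of the neighbourhood graph. Proposition 2 therefore joins $S_\sigma$ to $S_{\sigma'}$ within $N_\Phi$.

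Conversely, let $S_0,\dots,S_m$ be a plan from $S_s$ to $S_{s'}$, and let
$$T_i=\{l\mid a_l\not\le b_l\text{ in }S_i\}.$$
Each $T_i$ meets every clause, since otherwise $a_{l_1}\le b_{l_k}$ by transitivity. Consecutive sets $T_i$ are comparable for inclusion.

We show by induction that no $T_i$ contains two opposite literals. This holds for $T_0$. Let $l\in T_{i+1}\setminus T_i$. By (K), in $S_i$ we have
$$a_{\neg l}\mathrel\lambda b_l,\qquad b_l\ \mathrm{EQ}\ a_l,\qquad a_l\mathrel\lambda b_{\neg l}.$$
So $a_{\neg l}$ is a proper part of $b_{\neg l}$ in $S_i$. By (K) again, $\neg l\notin T_{i+1}$.

The assignments that make all of $T_i$ true therefore form a non-empty subcube of solutions. Choose $s_i$ in this subcube. Necessarily $s_0=s$ and $s_m=s'$. Consecutive subcubes are nested, so we can go from $s_i$ to $s_{i+1}$ inside the larger one, flipping each variable at most once. ∎

### 5.2 Complexity Results

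**Proposition 6.** *If a fragment $\Gamma$ contains a pinched relation, then $\mathrm{Reach}(\Gamma)$ and $\mathrm{Plan}(\Gamma)$ are PSPACE-complete. Moreover, there are positive instances of $\mathrm{Reach}(\Gamma)$ with $n$ variables that require $2^{\Omega(n)}$ changes.*

*Proof.* A plan can be guessed one scenario at a time, so both problems are in PSPACE by Savitch's theorem. Taking $m=8^{n^2}$ reduces $\mathrm{Reach}(\Gamma)$ to $\mathrm{Plan}(\Gamma)$.

It is PSPACE-complete to decide whether two solutions of a 3-CNF formula $\Psi$ are joined by a flip sequence [7]. After deleting tautologies and repeated literals and propagating unit clauses, we may assume that each clause has two or three distinct variables.

For each clause $l_1\vee\dots\vee l_k$, introduce fresh variables $c_1<\dots<c_k$, placed after all the original variables. Replace the clause by
$$(c_1\vee\dots\vee c_k)\wedge\bigwedge_j(l_j\vee\neg c_j).$$
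The resulting formula $\Phi$ is separated. Indeed, no arc leaves the chain $c_1\to\dots\to c_k$, no arc enters an original variable, and each original variable has at most one arc into this chain.

Solutions of $\Phi$ restrict to solutions of $\Psi$. We extend a solution of $\Psi$ by giving each $c_j$ the value of $l_j$. A flip between two solutions of $\Psi$ is then simulated in three stages: set to false the $c_j$ whose literal becomes false, perform the flip, and set to true the $c_j$ whose literal has become true. Thus two solutions of $\Psi$ are joined exactly when their extensions are. Lemma 6 gives PSPACE-hardness.

For the lower bound, take counters $z_1,\dots,z_k\in\{0,\dots,4\}$. Encode each by four Boolean variables $[z_i\ge j]$, with the clauses $[z_i\ge j+1]\Rightarrow[z_i\ge j]$. A flip then changes one counter by 1. For $i\ge2$, add
$$z_i=0\Rightarrow z_{i-1}=0,\qquad z_i=2\Rightarrow z_{i-1}=4,\qquad z_i=4\Rightarrow z_{i-1}=0.$$
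Each of these is a clause with two or three literals.

We can go from $(0,\dots,0)$ to $(0,\dots,0,4)$ by induction on $k$. Raise $z_k$ to 1, bring $z_{k-1}$ to 4, raise $z_k$ to 3, reverse the moves of the lower counters, and raise $z_k$ to 4.

In any flip sequence, each passage of $z_i$ between 0 and 4 contains two successive such passages of $z_{i-1}$. So $[z_1\ge1]$ is flipped at least $2^{k-1}$ times. The above reduction produces a network with $O(k)$ variables. By Lemma 6, a plan exists, and every plan has length at least $2^{k-1}$. ∎

Propositions 1 to 6 together give the classification.

**Theorem 1.** *Consider the bounded, possibly disconnected regions of $\mathbb R^d$, $d\ge2$, with the dual-Hausdorff distance. Let $\Gamma$ be a set of RCC8 relations that is closed under converse and contains the basic and universal relations. Let $\Delta_\Gamma(n)$ be the largest number of changes required by a positive instance of $\mathrm{Reach}(\Gamma)$ with $n\geq 2$ variables. Then the following holds.*

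| $\Gamma$ contains | $\mathrm{Reach}(\Gamma)$ | $\mathrm{Plan}(\Gamma)$, $m$ in binary | $\Delta_\Gamma(n)$ |
|---|---|---|---|
| no pinched and no collapsing relation | polynomial | polynomial | between $4n-4$ and $4n-2$ |
| a collapsing but no pinched relation | polynomial | NP-complete | between $4n-4$ and $4n-2$ |
| a pinched relation | PSPACE-complete | PSPACE-complete | $2^{\Omega(n)}$ |

**Remark 1.** The largest fragment in the first row has 184 relations, and the largest in the second has 192. By the definitions of [11], recalled in [2], $\mathcal H_8$ contains no pinched or collapsing relation. The fragment of 184 relations strictly contains it, since it also contains $\mathrm{TPP}\cup\overline{\mathrm{TPP}}$. Its satisfiability problem is therefore NP-complete [13]. Both $\mathcal Q_8$ and $\mathcal C_8$ contain the pinched relation of Example 1, so they fall in the third row.

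## 6 Conclusion

We have classified qualitative planning under an RCC8 network, for all converse-closed fragments containing the basic and universal relations. Long plans and PSPACE-hardness both arise exactly when equality is a cut vertex of an allowed relation. Otherwise, reachability is a pairwise test, and only eight relations make the minimization of plans hard. In particular, the procedure proposed in [2] for $\mathcal H_8$ needs no completeness assumption in our universe, and its search can stop at $4n-2$ changes.

Our motions split and merge regions freely, and they choose the initial and final shapes. We have not treated connected regions, regions of constant size [3], or prescribed initial and final configurations. The exact worst case between $4n-4$ and $4n-2$ also remains to be determined.
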